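# Active learning in the geometric block model with feature-dependent labels

Claude

*Autonomous unpublished manuscript*

## Abstract

In the geometric block model, $n$ nodes have hidden positions on a circle. Two nodes are joined within distance $a$ if they share a community, and within distance $b<a$ otherwise. Known recovery guarantees take the labels to be independent of the positions. We ask how many label queries exact recovery needs when the labels may depend on the positions arbitrarily. We answer this up to constant factors for every fixed ratio $a/b$, provided that the degree scale $D=nb$ is $o(n)$ and exceeds a constant multiple of $\log n$. The optimal number of queries is $\Theta(n)$ for $a<2b$, $\Theta(n\log D/D)$ for $a=2b$, $\Theta(n/D)$ for $2b<a\le 3b$, and zero for $a>3b$. All upper bounds are attained in polynomial time.

## 1 Introduction

The geometric block model (GBM) of Galhotra et al. (2018) describes networks shaped both by communities and by latent features. Each node has a label and a position, and nearby nodes are joined, with a longer range inside a community than across communities. The task is to recover the labels from the graph.

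Chien, Tulino, and Llorca (2020) added the option of querying labels, following the work of Gadde et al. (2016) on the stochastic block model. They prune edges by triangle counts. They then either query each remaining component or run the $S^2$ algorithm of Dasarathy, Nowak, and Zhu (2015). This gives sublinear query complexity in part of the range $a\ge 2b$.

The two ingredients come from opposite views of a label. The $S^2$ algorithm accepts any labeling, and its main application is nonparametric classification, where the features predict the label. Triangle counting relies on the features being independent of the label. Without independence, an edge between communities can lie in anywhere from about $nb$ to about $3nb$ triangles. Independence is also a strong assumption: if positions stand for interests or places, it says that both communities are equally represented in all of them.

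We therefore ask: *how many queries does the GBM need when the labels may depend on the features?*

### 1.1 Contributions

We keep the uniform positions and the edge rule of the GBM, and allow any labeling of the sampled points. Theorem 2.3 gives the optimal query complexity, which has transitions at the ratios 2 and 3. With independent labels and large enough logarithmic degree, neither transition exists, since every fixed ratio above 1 needs no queries (Yu and Su 2026).

The transition at 2 gives a meaning to the assumption $a\ge 2b$ of Chien et al. For arbitrary labels it is exactly the condition for sublinear query complexity.

The transition at 3 has a geometric cause. Near a border between the two communities, a node of one community can have the same neighbors as a node of the other community placed $a-b$ further along. With evenly spread nodes this can happen when $a\le 3b$. Our main technical result shows that above this ratio there is no other ambiguity, whatever the labeling.

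We treat only the circle, do not optimize constants, and report no experiments.

### 1.2 Related work

**Recovery in the GBM–** Write $a=\theta_1\log n/n$ and $b=\theta_2\log n/n$. For independent labels, Galhotra et al. (2023) show that unsupervised recovery fails if $\theta_1<1$ or $\theta_1-\theta_2<1/2$. Yu and Su (2026) achieve it above a boundary $\theta_1=\theta_2+O(\sqrt{\theta_2})$ as $\theta_2\to\infty$. They also use a deterministic test on common neighborhoods, which is related in spirit to our forbidden patterns. Sharp thresholds are known in models with observed positions and independent labels (Gaudio, Niu, and Wei 2024; Gaudio and Jin 2026).

**Inhomogeneous geometry–** Avrachenkov, Sibemberg, and Van Werde (2026) study spectral clustering with a non-uniform law of positions. Ameen and Maitra (2026) let a vertical border determine the communities, and estimate it from the graph and the observed locations. We know of no earlier guarantee for hidden positions with arbitrary labels.

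**Active learning by inference–** Querying only the labels that cannot be inferred is the principle of Cohn, Atlas, and Ladner (1994); see also Kane et al. (2017). Our inference rule says that communities are convex with respect to induced paths on three nodes. Thiessen and Gärtner (2021) and Bressan, Esposito, and Thiessen (2024) assume the stronger convexity for all shortest or all induced paths. Our Algorithm 2 follows the prune-then-query design of Chien et al., with a comparison of neighborhoods, as in Xu et al. (2007), replacing the triangle count.

## 2 Notation and the geometric block model with dependent labels

The ratio $\rho=a/b>1$ is fixed, $D=nb$, and $b\to0$. Implicit constants may depend on $\rho$, and logarithms are natural. We treat arcs of length $O(b)$ as intervals of the line, and identify an arc with the set of nodes in it. The *mass* of a node set $A$ is $\mu(A)=|A|/n$. The closed neighborhood of $u$ is $N[u]$. A *cross edge* joins nodes with different labels.

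**Definition 2.1.** Let $X_1,\dots,X_n$ be independent and uniform on the circle of length 1. A *labeling rule* is any map, possibly randomized, from $X=(X_1,\dots,X_n)$ to $\sigma\in\{+,-\}^n$. The graph $G$ joins $u$ and $v$ if their distance is at most $a$ and $\sigma(u)=\sigma(v)$, or at most $b$ and $\sigma(u)\ne\sigma(v)$.

**Definition 2.2.** An algorithm receives $G$, $a$ and $b$, may use private randomness, and may query labels adaptively. The *query complexity* $Q^*$ is the least $q$ for which some algorithm making at most $q$ queries outputs $\sigma$ or $-\sigma$ with probability at least $2/3$ under every labeling rule.

The usual GBM corresponds to a rule that ignores $X$ and gives the communities equal sizes. We do not require equal sizes (see Remark 5.1).

### 2.1 Limits of active learning with dependent labels

**Theorem 2.3.** For each $\rho>1$ there is a constant $C_\rho$ such that, if $C_\rho\log n\le D=o(n)$, then for large $n$

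$$
Q^*=\begin{cases}
\Theta(n), & 1<\rho<2,\\
\Theta(n\log D/D), & \rho=2,\\
\Theta(n/D), & 2<\rho\le 3,\\
0, & \rho>3.
\end{cases}
$$

Each upper bound is attained in polynomial time.

We can say more in the *logarithmic scaling*, where $a=\theta_1\log n/n$ and $b=\theta_2\log n/n$ for constants $\theta_1>\theta_2>0$.

**Theorem 2.4.** In the logarithmic scaling:

1. $Q^*=o(n)$ if and only if $\theta_1\ge2\theta_2$.
2. $Q^*$ is at least a positive power of $n$ if $\theta_1<3\theta_2+\sqrt{2\theta_2}+\tfrac12$.
3. $Q^*=0$ for large $n$ if $\min(\theta_2,\theta_1-3\theta_2)\ge1100\sqrt{\theta_2}$.

Thus, as $\theta_2\to\infty$, the limit of unsupervised recovery lies at $\theta_1=3\theta_2+\Theta(\sqrt{\theta_2})$. Table 1 compares the two models.

| | $1<\rho<2$ | $\rho=2$ | $2<\rho\le3$ | $\rho>3$ |
|---|---|---|---|---|
| Independent labels (Yu and Su 2026) | 0 | 0 | 0 | 0 |
| Arbitrary labels | $n$ | $n\log\log n/\log n$ | $n/\log n$ | 0 |

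*Table 1: Order of the optimal number of queries in the logarithmic scaling, for large $\theta_2$.*

## 3 Active learning algorithms for dependent labels

Our algorithms use three *forbidden patterns* in a two-colored graph:

- **(F1)** an induced path on three nodes whose middle node differs in color from both ends;
- **(F2)** an induced claw $K_{1,3}$ of one color;
- **(F3)** an induced 4-cycle of one color.

The first algorithm is for $\rho\ge2$ and needs no parameters.

> **Algorithm 1: Inference in random order**
>
> Visit the nodes in uniformly random order. If giving the current node some label $s$ would complete pattern (F1) with two earlier nodes, give it the label $-s$. Otherwise query it.

The second algorithm is for $\rho>2$. Put

$$g=\min(a-2b,\,b),\qquad \varepsilon=11\,b\sqrt{\log n/D}.$$

> **Algorithm 2: Neighborhood comparison**
>
> **Phase 1.** Keep an edge $uv$ if $\mu(N[u]\triangle N[v])\le g$. Call the components of the kept edges *cells*.
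>
> **Phase 2.** Query one node in each cell and give its label to the whole cell.

The third algorithm, for $\rho>3$, replaces the queries by a search for contradictions. For an edge $uv$, with its ends in any fixed order, put $I=N[u]\cap N[v]$ and $S=N[u]\triangle N[v]$. Let $\mathcal B$ be the set of nodes within graph distance $\lceil7\rho\rceil$ of $u$. A red–blue coloring of $\mathcal B$ is *admissible for $uv$* if $u$ and $v$ are red and the following hold in $G[\mathcal B]$.

- **(A1)** Nodes of the same cell have the same color.
- **(A2)** No forbidden pattern occurs.
- **(A3)** For every node, its neighbors of the other color have mass less than $2b+\varepsilon$.
- **(A4)** Suppose that $\mu(I)\le2b+2\varepsilon$, the blue nodes of $S$ have mass at most $8\varepsilon$, and the red nodes of $N[u]\setminus N[v]$ have mass at least $2b+50\varepsilon$. Then some node outside $I\cup S$ has neighbors of mass at least $b/2$ in $I$ and has no red neighbor in $S$.

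Condition (A4) prevents a border between the communities from passing for a thin part of a single community.

> **Algorithm 3: Local refutation**
>
> **Phase 1.** Compute the kept edges and cells as in Algorithm 2.
>
> **Phase 2.** For each edge, try all colorings satisfying (A1), and call the edge *refuted* if none is admissible. Output a labeling that agrees across kept edges and differs across refuted edges.

## 4 Analysis of algorithms

We state the guarantees and derive them from lemmas whose longer proofs are in the Supplement. The starting point is the following fact. Its last two parts are classical properties of unit interval graphs (Roberts 1969).

**Lemma 4.1.** If $\rho\ge2$, the true labeling contains no forbidden pattern.

*Proof.* The ends of a path as in (F1) share a label and are within distance $2b\le a$, so they are adjacent. In (F2), two leaves lie on the same side of the center and are therefore adjacent. In (F3), the same is true of the two neighbors of the leftmost node. ∎

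### 4.1 Analysis of Algorithm 1

**Theorem 4.2.** Let $\rho\ge2$ and $D\ge2$. Algorithm 1 always returns $\sigma$. Under every labeling rule it makes $O(n\log D/D)$ queries in expectation.

Call $u$ *covered* if every subarc of $[X_u-a,X_u+a]$ of length $b/10$ contains a node visited before $u$. Call $u$ *left-exposed* if there are no two earlier nodes $p,m$ with

$$\sigma(p)=\sigma(u),\qquad X_u-b/2\le X_p<X_u,\qquad X_p-b\le X_m<X_u-b.$$

Define *right-exposed* by reflection.

**Lemma 4.3.** A covered node that is queried is left-exposed or right-exposed.

**Lemma 4.4.** Under every labeling rule, the expected number of exposed nodes is $O(n\log D/D)$.

*Proof of Theorem 4.2.* Correctness follows from Lemma 4.1 by induction. By Lemmas 4.3 and 4.4, it remains to count the uncovered nodes.

Generate the order from independent uniform times in $[0,1]$. Cut $[X_u-a,X_u+a]$ into $\lceil40\rho\rceil$ equal pieces, each of length between $b/40$ and $b/20$. If $u$ is uncovered, some piece has no earlier node. For a given piece this has probability at most

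$$\int_0^1(1-tb/40)^{n-1}\,dt\le 40/D.$$

So the expected number of uncovered nodes is $O(n/D)$. ∎

### 4.2 Analysis of Algorithm 2

**Theorem 4.5.** Let $\rho>2$ and $\varepsilon\le g/100$. With probability $1-o(1)$ over $X$, Algorithm 2 recovers every labeling with at most $2\lceil8/g\rceil=O(n/D)$ queries.

Call $X$ *regular* if $|\mu(J)-\ell|<\varepsilon$ for every arc $J$ of length $\ell\le4b$. In that case every arc of length $\varepsilon$ contains a node, and consecutive nodes are less than $\varepsilon$ apart. Regularity does not involve the labels.

**Lemma 4.6.** If $D\ge\log n$, then $X$ is regular with probability $1-o(1)$.

**Lemma 4.7.** Let $\rho>2$ and $\varepsilon\le g/100$, and let $X$ be regular. For every labeling, no cross edge is kept, and any two nodes with the same label within distance $g/8$ are joined by a kept edge.

*Proof of Theorem 4.5.* The assumption on $\varepsilon$ implies $D\ge\log n$, so we may take $X$ regular. By Lemma 4.7, each cell has a single label and each arc of length $g/8$ meets at most two cells. ∎

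### 4.3 Analysis of Algorithm 3

**Theorem 4.8.** Let $\rho>3$ and $\varepsilon\le\min(b,a-3b)/100$. With probability $1-o(1)$ over $X$, Algorithm 3 recovers every labeling up to sign, without queries, in time $2^{O(\rho^2)}\mathrm{poly}(n)$.

A *switch* is a pair of nodes that are consecutive on the circle and have different labels. The next two lemmas assume the hypotheses of Theorem 4.8 and that $X$ is regular.

**Lemma 4.9.** An edge whose ends share a label is not refuted.

**Lemma 4.10.** Every switch is a refuted edge.

*Proof of Theorem 4.8.* Take $X$ regular, and note that $g=b$. By Lemmas 4.7 and 4.9, $\sigma$ satisfies all constraints of Phase 2. By Lemmas 4.7 and 4.10, every pair of consecutive nodes is kept or refuted. Hence $\pm\sigma$ are the only solutions.

The set $\mathcal B$ lies in an arc of length $O(\rho^2b)$, so by Lemma 4.7 it meets $O(\rho^2)$ cells. This bounds the number of colorings to try, and each is checked in polynomial time. ∎

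## 5 Lower bounds

**Theorem 5.1.** Suppose that $D\to\infty$ and $D=o(n)$.

- (a) If $1<\rho<2$, then $Q^*=\Omega(n)$.
- (b) If $\rho\le3$, then $Q^*=\Omega(n/D)$.
- (c) If $\rho=2$, then $Q^*=\Omega(n\log D/D)$.
- (d) In the logarithmic scaling with $\theta_1>3\theta_2$, let $\gamma=2(\sqrt{\theta_1-2\theta_2}-\sqrt{\theta_2})^2$. If $\gamma<1$, then $Q^*\ge n^{1-\gamma-o(1)}$.

In (a), (b) and (d), the label of a node is a fixed function of its own position. The bounds hold even if the algorithm knows this function.

**Lemma 5.2.** Fix a labeling rule, and let $Y$ be a random variable that determines $G$. Suppose that, with probability $1-o(1)$, the law of $\sigma$ given $Y$ is uniform on at least $2^K$ labelings. Then $Q^*>K-2$ for large $n$.

*Proof.* Given $Y$ and its own randomness, an algorithm with $q$ queries has at most $2^q$ outputs. Each is correct for two labelings. So it succeeds with probability at most $2^{q+1-K}+o(1)$. ∎

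For (a)–(c), cut the circle into $k=2\lfloor1/(20a)\rfloor=\Theta(n/D)$ equal stripes with alternating default labels. At each border, use a coordinate in which the border is at 0 and the default is $+$ on the positive side. Put

$$c=\frac{a-b}{2},\qquad \kappa=\frac{3b-a}{2}\ge0.$$

An *outlier with parameter $x\in[-c,c]$* is either a $+$ node at $x-c$ or a $-$ node at $x+c$. All other nodes will carry the default label, and we call them *ordinary*. Stripes have length at least $10a$, so an outlier has neighbors only near its own border.

**Lemma 5.3.** An outlier with parameter $x$, whichever its label, is adjacent to a $+$ node at $z\ge x-\kappa$ if and only if $z\le x+\frac{a+b}2$. It is adjacent to a $-$ node at $z\le x+\kappa$ if and only if $z\ge x-\frac{a+b}2$.

*Proof.* The two kinds of outlier reach the $+$ nodes in $[x-c-a,\,x+\frac{a+b}2]$ and $[x-\kappa,\,x+\frac{a+b}2]$, respectively. The second statement follows by reflection. ∎

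*Proof of Theorem 5.1(a).* Let $h=\min(c,b-a/2)$. At every border, reverse the default label on $[-c-h,-c+h]$ and on $[c-h,c+h]$. Let $Y$ record the position of each ordinary node, and the border and parameter of each outlier.

Parameters satisfy $|x|\le h\le\kappa$. By Lemma 5.3, $Y$ therefore determines the edges between outliers and ordinary nodes. Outliers at one border are within distance $2c+2h\le b$, so they form a clique. Hence $Y$ determines $G$.

Given $Y$, the outliers have independent uniform labels. Their number is $\mathrm{Bin}(n,4hk)$ with $hk=\Theta(1)$, so Lemma 5.2 applies with $K=\Omega(n)$. ∎

*Proof of Theorem 5.1(b).* Use the same rule with $h=1/n$. Call a border *good* if it has exactly one outlier and no node in $[-h,h]$. At a good border, Lemma 5.3 applies to every nearby ordinary node, even when $\kappa=0$.

Let $Y$ record all positions, except that for the outlier of a good border it records only the border and the parameter. Then $Y$ determines $G$, and given $Y$ these outliers have independent uniform labels.

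A border is good with probability $4(1-6/n)^{n-1}\to4e^{-6}$. Two given borders are both good with probability tending to $16e^{-12}$. Since $k\to\infty$, Chebyshev's inequality gives $\Omega(k)$ good borders with probability $1-o(1)$. Apply Lemma 5.2. ∎

Parts (c) and (d) are proved in the Supplement.

*Remark 5.1.* Equal community sizes can be enforced by confining each construction to a quarter of the circle and labeling the other nodes to restore the balance. This reveals one integer between 0 and $n$. It weakens the bounds by a constant factor and an additive $O(\log n)$, so their order in the logarithmic scaling is unchanged.

*Proof of Theorems 2.3 and 2.4.* All lower bounds come from Theorem 5.1. For $\theta_1>3\theta_2$, the condition $\gamma<1$ is equivalent to $\theta_1<3\theta_2+\sqrt{2\theta_2}+\frac12$.

The upper bounds are $Q^*\le n$ and Theorems 4.2, 4.5 and 4.8. For Theorem 4.2, we stop at three times the bound on the expectation and use Markov's inequality. The conditions on $\varepsilon$ hold when $D/\log n$ is large enough. In the logarithmic scaling, $\varepsilon=11\sqrt{\theta_2}\,\log n/n$, which gives the constant 1100. ∎

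# Supplement

## A Proof of Lemma 4.3

Let $u$ be covered and queried, with $X_u=0$ and $\sigma(u)=+$. Suppose that there are an earlier $+$ node $p\in[-a,a]$ and an earlier $-$ node $m\notin[-b,b]$ within distance $b$ of each other. Then $u,p,m$ is an induced path, and the label $-$ at $u$ would complete (F1). Since $u$ is queried, no such pair exists.

Let $L$ and $R$ be the sets of earlier nodes in $[-a,-b)$ and $(b,a]$. Consecutive nodes of either set are within $b/10$ of each other. By the previous paragraph, each set has a single label.

If both labels were $+$, the leftmost node of $L$ and the rightmost node of $R$ would be non-adjacent neighbors of $u$. The label $-$ at $u$ would again complete (F1). So one set, say $L$, has label $-$.

Now take $p,m$ as in the definition of left-exposed. Then $m\in L$, because $3b/2\le a$, and $m$ is within distance $b$ of $p$. This pair was excluded above, so $u$ is left-exposed. ∎

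## B Proof of Lemma 4.4

By symmetry we count only left-exposed nodes. Cut the circle into $\lceil2/b\rceil$ equal arcs and fix one of them, $W$. Write $\nu(J)$ for the number of nodes in an arc $J$, and set

$$M=\max_{J\subseteq W}\big(\nu(J)-2\nu(J-b)\big)\ge0,$$

where $J$ ranges over subarcs, including the empty one. Note that $M$ does not depend on the labels.

Condition on $X$ and $\sigma$. Fix a label, and let $u_1,u_2,\dots$ be the nodes of $W$ with that label, from left to right. For $j\ge\max(2,4M)$, put $i=\lfloor j/2\rfloor$ and $J=[X_{u_i},X_{u_j})$. Then $\nu(J)\ge j/2$, so $\nu(J-b)\ge j/8$.

If both one of $u_1,\dots,u_i$ and one node of $J-b$ are visited before $u_j$, then $u_j$ is not left-exposed. Hence $u_j$ is left-exposed with probability at most

$$\frac1{i+1}+\frac1{\nu(J-b)+1}\le\frac{10}j.$$

Summing over $j$ and over both labels, the conditional expected number of left-exposed nodes in $W$ is $O(1+M+\log(1+\nu(W)))$.

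It remains to bound $\mathbb E M$. The arcs $W$ and $W-b$ are disjoint. Condition on the $Z$ nodes in their union, and on the positions of these nodes after $W-b$ is translated onto $W$. Each node came from either arc independently with probability $1/2$. Thus $\nu(J)-2\nu(J-b)$ is a sum over a block of consecutive independent steps $\zeta$, each uniform on $\{1,-2\}$.

We have $\mathbb E(3/2)^\zeta=35/36<1$, and there are at most $Z^2$ nonempty blocks. Therefore

$$\mathbb E(3/2)^M\le1+\mathbb EZ^2\le1+D+D^2.$$

By Jensen's inequality, both $\mathbb EM$ and $\mathbb E\log(1+\nu(W))$ are $O(\log D)$. Summing over the $O(n/D)$ arcs $W$ completes the proof. ∎

## C Proofs of Lemmas 4.6 and 4.7

*Lemma 4.6.* Consider an arc of length at most $4b+2/n$ whose endpoints are multiples of $1/n$. Its node count has variance at most $5D$. By Bernstein's inequality, the count differs from its mean by more than $10\sqrt{D\log n}$ with probability at most $2n^{-5}$. Take a union bound over the at most $n^2$ such arcs.

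Any arc of length at most $4b$ is sandwiched between two of them, the inner one possibly empty, whose lengths are within $2/n$ of its own. Since $n\varepsilon=11\sqrt{D\log n}$, regularity follows. ∎

*Lemma 4.7.* Let a cross edge have its ends at $0$ and $t\in[0,b]$. Every node of $[t-a,-b)\cup(t+b,a]$ is at distance in $(b,a]$ from both ends, so it is adjacent to exactly one of them. Both arcs have length at least $g$. Their total mass exceeds $2(g-\varepsilon)>g$, so the edge is not kept.

Two nodes with the same label at distance $t\le g/8$ are adjacent. Their closed neighborhoods differ only within four arcs of length $t$, whose total mass is less than $4(g/8+\varepsilon)<g$. ∎

## D Proof of Lemma 4.9

By regularity, each node has a neighbor on either side at distance between $b/2$ and $b$. Hence $\mathcal B$ contains all nodes within distance $3a$ of $u$. We use this here and in Section E.

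Color red the nodes of $\mathcal B$ with the label of $u$ and $v$, and color the others blue. Lemma 4.7 gives (A1), and Lemma 4.1 gives (A2). The neighbors of a node in the other community lie in an arc of length $2b$, which gives (A3).

Assume the hypotheses of (A4), and choose coordinates with $X_u=0$ and $X_v=t\in(0,a]$. The red nodes of $N[u]\setminus N[v]$ lie in $[-a,t-a)$, so $t>2b+49\varepsilon$. Consequently, all blue nodes of $[-b,b]\cup[t-b,t+b]$ belong to $S$, and they have mass at most $8\varepsilon$. All red nodes of $[0,t]$ belong to $I$.

Suppose that $(b,b+40\varepsilon]$ has no blue node. Then the red nodes of the disjoint arcs $[0,b+40\varepsilon]$ and $[t-b,t]$ give $\mu(I)>2b+30\varepsilon$, a contradiction. So this arc contains a blue node $w$.

Since $b<X_w<t-b$, the node $w$ is outside $I\cup S$. Its red neighbors all lie in $(0,t)$, so they are in $I$ and not in $S$. They include the red nodes of $[40\varepsilon,b]$, whose mass exceeds $b-49\varepsilon>b/2$. This proves (A4). ∎

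## E Proof of Lemma 4.10

Let $e_0=\{u,v\}$ be a switch. Its nodes are less than $\varepsilon$ apart, so it is an edge. Suppose that it has an admissible coloring. Below, *label* always refers to $\sigma$ and *color* to this coloring. Every node whose color we use lies within distance $3a$ of $u$.

For a switch $e$ with positions $x_e<x'_e$, define its *wings*

$$L_e=[x'_e-a,\;x_e-b),\qquad R_e=(x'_e+b,\;x_e+a].$$

They have three properties.

- Each wing has mass greater than $2b+98\varepsilon$, because $a-b\ge2b+100\varepsilon$.
- A node in a wing is adjacent to the member of $e$ with its own label, and not to the other member.
- For switches $e$ and $f$, we have $f\subseteq R_e$ if and only if $e\subseteq L_f$.

Call an arc *pure* if its nodes share a label. By Lemma 4.7 and (A1), a pure arc has a single color.

**Claim.** Let both nodes of a switch $e$ have the same color. A pure wing of $e$ has that color. In a wing that is not pure, every node has the other color.

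*Proof.* Say that $e$ is red. A pure wing has one color, and all its nodes are adjacent to one member of $e$. By (A3) it is red.

If a wing is not pure, each switch $f$ inside it forms an induced 4-cycle with $e$. Two red nodes in $f$ would give (F3), and exactly one would give (F1). So $f$ is blue. Every maximal pure run of nodes in the wing contains a node of such a switch, so the whole wing is blue. ∎

The switch $e_0$ is red. We distinguish three cases.

**Case 1: both wings of $e_0$ are pure, with the same label.** By the Claim they are red. The member of $e_0$ with that label is adjacent to the other member, to the leftmost node of $L_{e_0}$, and to the rightmost node of $R_{e_0}$. These three nodes are pairwise non-adjacent, so (F2) occurs.

**Case 2: both wings of $e_0$ are pure, with different labels.** Again they are red. Place the nodes of $e_0$ at $0$ and $s\in(0,\varepsilon)$. The three hypotheses of (A4) hold:

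- We have $I\subseteq[-b,s+b]$, so $\mu(I)<2b+2\varepsilon$.
- Outside the wings, $S$ is contained in four arcs of length $s$. So its blue nodes have mass less than $8\varepsilon$.
- One of the wings lies in $N[u]\setminus N[v]$.

Let $w\notin I\cup S$. Every node of $[s-a,a]$ is in $I\cup S$, so by symmetry we may assume $X_w>a$. If $X_w\le a+b-\varepsilon$, then $w$ is adjacent to the rightmost node of $R_{e_0}$, which is a red node of $S$. Otherwise the neighbors of $w$ in $I$ lie in $[b-\varepsilon,s+b]$, and have mass less than $3\varepsilon<b/2$. So the conclusion of (A4) fails.

**Case 3: some wing of $e_0$ is not pure.** After a reflection, this wing is $R_{e_0}$. Let $f$ be the rightmost switch in $R_{e_0}$, and let $e$ be the leftmost switch in $L_f$, which contains $e_0$.

Three applications of the Claim show in turn that $f$ is blue, that $L_f$ and hence $e$ is red, and that $R_e$ is blue. Since $x_e\le x_{e_0}$, the switch $f$ is also the rightmost one in $R_e$.

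Move the origin to $x_e=0$, and put $y=x'_f\le a$. Then

$$[b+\varepsilon,\,a]\ \text{ is blue},\qquad [y-a,\,y-b-\varepsilon]\ \text{ is red}. \tag{1}$$

These arcs share no node, so

$$y<2b+3\varepsilon. \tag{2}$$

By (2), the arc $[y-a,-b)\subseteq L_e\cap L_f$ has length greater than $97\varepsilon$. Thus $L_e$ contains a red node, and the Claim shows that $L_e$ is pure. The arc $[y-a,0]$ is pure by the choice of $e$, and it shares a node with $L_e$. Therefore $[x'_e-a,0]$ is pure and red. Call its label $s_1$. By the mirror argument, $[y,x_f+a]$ is pure and blue. Call its label $s_2$.

Among the nodes of $[0,y]$, let $w$ be the leftmost blue node with label $s_1$, and let $w'$ be the rightmost red node with label $s_2$. They exist because $f$ and $e$ each contain both labels. Their positions $z$ and $z'$ satisfy $z\ge x'_e$ and $z'\le x_f$.

All nodes of $[z-a,0]$ are red neighbors of $w$, and all nodes of $[y,z'+a]$ are blue neighbors of $w'$. By (A3), both arcs are shorter than $2b+2\varepsilon$. Together with (2), this gives

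$$z>b+98\varepsilon,\qquad z'<y-b-98\varepsilon<b. \tag{3}$$

By the choice of $w$ and $w'$, every red node of $(z',z)$ has label $-s_2$, and every blue node there has label $-s_1$.

*Suppose that $s_1=s_2$.* Then $(z',z)$ is pure, so it has one color. By (2) and (3), it contains both $[b+\varepsilon,b+2\varepsilon]$ and $[y-b-2\varepsilon,y-b-\varepsilon]$. By (1), the first arc contains a blue node and the second a red node. This is a contradiction.

*Suppose that $s_1\ne s_2$.* Each red node of $(z',z)$ has label $s_1$, so it is adjacent to $w$. Each blue node there has label $s_2$, so it is adjacent to $w'$. Hence every node of the disjoint arcs $[z-a,0]$, $(z',z)$ and $[y,z'+a]$ is a red neighbor of $w$ or a blue neighbor of $w'$. Each arc is shorter than $4b$, and their lengths sum to $2a-y$. Their total mass therefore exceeds

$$2a-y-3\varepsilon>2(a-b)-6\varepsilon\ge4b+194\varepsilon.$$

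But (A3) bounds this mass by $4b+2\varepsilon$.

All cases are impossible, so $e_0$ is refuted. ∎

## F Proof of Theorem 5.1(c)

Here $c=\kappa=b/2$. Put $\lambda=D^{-1/2}$ and $m=\lfloor D^{1/4}\rfloor$. Cut $[-c,c]$ into $m+1$ equal pieces. For each border $j$, choose $\xi_j$ independently and uniformly among the $m$ interior division points. Reverse the default label of each node in $[\xi_j-c,\xi_j+c]$ independently with probability $\lambda$.

At border $j$, the outliers with parameter above $\xi_j$ are $+$, and those with parameter below $\xi_j$ are $-$. Define $Y$ as in part (a). Then $\sigma$ is a function of $(Y,\xi)$.

A $+$ outlier with parameter $x_1$ and a $-$ outlier with parameter $x_2<x_1$ are at distance $b+x_2-x_1\le b$. Outliers with equal labels are also within distance $b$. So the outliers at a border form a clique, and by Lemma 5.3, $Y$ determines $G$.

Given $\xi$, the $n$ entries of $Y$ are independent with a common law $P_\xi$. On outlier parameters, $P_\xi$ has density $\lambda$ on $[-c,c]$ at every border, whatever $\xi$ is. On ordinary positions, its density is $1$ or $1-\lambda$. For any $\xi$ and $\xi'$,

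$$\mathrm{KL}(P_\xi\|P_{\xi'})\le\chi^2(P_\xi\|P_{\xi'})\le\frac{\lambda^2}{1-\lambda}.$$

The mutual information therefore satisfies $\mathrm I(\xi;Y)=O(n/D)=O(k)$.

The pair $(Y,\sigma)$ determines $\xi_j$ whenever each of the $m+1$ pieces contains the parameter of an outlier at border $j$. This event is determined by $Y$, and it fails with probability at most $(m+1)e^{-\lambda D/(m+1)}=o(1)$. Hence $H(\xi\mid Y,\sigma)=o(k\log m)$, and

$$H(\sigma\mid Y)\ge k\log m-\mathrm I(\xi;Y)-H(\xi\mid Y,\sigma)=(1-o(1))\,k\log m.$$

Now let an algorithm with $q$ queries succeed with probability at least $2/3$, and fix its randomness so that it still does. Given $Y$, the labeling takes at most $2^{q+1}$ values on success and at most $m^k$ values in all. Conditioning on the indicator of success gives

$$H(\sigma\mid Y)\le(q+2)\log2+\tfrac13k\log m.$$

The two bounds imply $q=\Omega(k\log m)=\Omega(n\log D/D)$. ∎

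## G Proof of Theorem 5.1(d)

Choose $k=\Theta(n/\log n)$ disjoint arcs of length $4(a+b)$, called *sites*, and label all nodes outside them $+$. Center a coordinate at each site, and cut the site into four equal stripes labeled $+,-,+,-$. With $h=1/n$, reverse the labels on $(-b,-b+h]$ and $[b-h,b)$. In this proof, *outlier* means a node in one of these two arcs, and all other nodes are ordinary.

Let $F^-=[-a,-b]$ and $F^+=[b,a]$. The ordinary neighbors of a node in $F^\pm$ are exactly the other ordinary nodes of its stripe. They do not change when the node moves within $F^\pm$.

An outlier at $-b+x$ is adjacent to exactly the ordinary nodes in $[-2b+x,\,a-b+x]$. For an outlier at $b-x$, the interval is $[b-a-x,\,2b-x]$. Both intervals contain $[-b,b]$ and lie in $[-a,a]$.

In either case, each of $F^-$ and $F^+$ splits into an adjacent part and a non-adjacent part. One part is *short*, of length $b-x$, and the other is *long*, of length $a-2b+x$. Passing from one outlier position to the other exchanges these two lengths.

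Put $\alpha=2nb$, $\beta=2n(a-2b)$ and $j=\lceil\sqrt{\alpha\beta}\,\rceil$. Call a site *good* if it has exactly one outlier, exactly $j$ nodes in its two short parts together, and exactly $j$ nodes in its two long parts together.

To *flip* a good site, reflect its outlier about 0. In each of $F^\pm$, also map the old adjacent and non-adjacent parts onto the new ones by increasing affine maps. The flip is an involution. It preserves $G$ and the set of good sites, and it changes only the outlier's label. It stretches $j$ coordinates and shrinks $j$ coordinates by the same factor, so it preserves the law of $X$.

Flips at different sites commute. Let $Y$ be the orbit of $X$ under them. Then $Y$ determines $G$, and given $Y$ the outliers of good sites have independent uniform labels.

With $\ell=2(a-b+h)$, a site is good with probability

$$p=\frac{n!\,(1-\ell)^{n-2j-1}}{(n-2j-1)!\;j!^2}\cdot2\int_0^h\big(4(b-x)(a-2b+x)\big)^j\,dx.$$

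Since $j=O(\log n)$ and $\ell=O(\log n/n)$, Stirling's formula gives

$$p=\Theta(1)\,e^{-\alpha-\beta}\frac{(\alpha\beta)^j}{j!^2}=e^{-(\sqrt\beta-\sqrt\alpha)^2}\,n^{-o(1)}=n^{-\gamma-o(1)}.$$

The same multinomial calculation shows that two given sites are both good with probability $(1+o(1))p^2$. As $\gamma<1$, we have $kp\to\infty$. By Chebyshev's inequality, at least $kp/2=n^{1-\gamma-o(1)}$ sites are good with probability $1-o(1)$. Lemma 5.2 completes the proof. ∎
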